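# Optimal Qualifications in CLP with Qualification and Proximity: Exact Conditions for Finite Convergence and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The scheme SQCLP extends constraint logic programming with qualification values and proximity relations. Its least models have fixpoint and proof-theoretic characterizations, but they need not give an atom a best qualification. We determine when these characterizations extend to lattice-valued models, which do.

Fix a set $K$ of permitted attenuation factors and predicate proximities, and assume a supply of spare symbols that are close only to themselves. We prove that two conditions are equivalent. The first is that the values generated by $K$ and the proximities between data satisfy the ascending chain condition. The second is that every program over $K$, finite or infinite, has a least lattice-valued model, reached at each atom in finitely many steps and axiomatized by the original calculus plus a join rule. For distributive domains it suffices to examine the joins of the generators. For complete domains, when the condition fails no countable ordinal bounds the closure ordinals. We also characterize finite convergence to the original least models, in every qualification domain.

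For certainty degrees or weights over the reals, with finitely many close pairs of symbols and a strict semialgebraic proximity between numbers, the dichotomy already holds for finite programs. With rational data, ground consequence is recursively enumerable if the proximity takes finitely many values, and is $\Pi^1_1$-hard for some finite program otherwise.

## 1 Introduction

Most extensions of logic programming (shortly LP) for uncertain reasoning interpret a program by a map from atoms to a lattice. Proofs are finite, whereas the value of an atom is a least upper bound. Completeness therefore depends on whether such bounds are attained.

A first line of research gives sufficient conditions. Van Emden (1986) showed that, for finite quantitative programs over $[0,1]$, each ground atom attains its value after finitely many iterations. Kifer and Subrahmanian (1992) observed that the lattice-valued operator of an annotated program can fail to reach a fixpoint in $\omega$ steps, and identified classes where this does not happen. Fuzzy and multi-adjoint LP obtain convergence in the limit from continuity assumptions (Vojtáš 2001; Medina et al. 2001). Damásio et al. (2007) give conditions for termination at every query when each ground atom depends on finitely many ground rules; see also Díaz-Moreno et al. (2022).

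A second line concerns Datalog over semirings. Abo Khamis et al. (2022) characterize the semirings over which every program converges, and Frisk et al. (2026) study the number of iterations. These results concern finite systems of polynomial equations. They do not cover the infinite groundings produced by function symbols and constraints.

The scheme SQCLP of Rodríguez-Artalejo and Romero-Díaz (2010), cited below as RR, takes another route. Its interpretations are sets of observations $A\sharp d\Leftarrow\Pi$, and they are not required to contain an optimal $d$ for given $A$ and $\Pi$. The main result of RR is that the least model is both the union of the finite iterates of an operator $T_{\mathcal P}$ and the set of observations derivable in a calculus SQCHL. The implementation of Caballero et al. (2014) relies on this semantics. The result leaves open whether the iteration ever finishes at a given atom, and which calculus is complete for lattice-valued models.

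This paper answers both questions by necessary and sufficient conditions. Let $K$ contain the permitted attenuation factors and predicate proximities, and let $\Delta$ be the set of proximity degrees between data symbols.

1. The iteration of RR finishes at every atom, for all programs over $K$, iff $K\cup\Delta$ has no infinite ascending chain and no infinite antichain (Theorem 3.1).
2. The characterizations of RR extend to lattice-valued models, with finite convergence and one additional rule, iff a lattice $L_K$ generated by $K\cup\Delta$ has no infinite ascending chain. In distributive domains this holds iff the finite joins of $K\cup\Delta$ have no such chain (Theorem 3.2).
3. In complete domains there is no intermediate behaviour. Either $\omega$ bounds the closure ordinals of all programs over $K$, or no countable ordinal does (Theorem 3.3).

Sufficiency needs no assumption of continuity, lattice completeness, transitivity or finite dependency. Necessity uses spare symbols and, in general, infinite programs, which RR allow. Finite programs suffice in two settings over the reals, described in Theorems 3.2 and 3.4.

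We presuppose the basic semantics of LP and CLP. Section 2 recalls the parameters of the scheme and proves the order-theoretic results. Section 3 develops the semantics. Section 4 discusses particular cases and the limits of the results.

## 2 Computational Basis

### 2.1 Constraint Domains and Qualification Domains

Terms are built from variables, a set $B$ of basic values and a set $DC$ of data constructors. An atom is *defined*, *primitive*, or an *equation* $t==s$. A constraint domain $\mathcal C$ interprets the primitive predicates over ground terms. Valuations are ground substitutions, $\mathrm{Sol}(\Pi)$ is the set of valuations satisfying the constraint set $\Pi$, and $\models_{\mathcal C}$ is inclusion of solution sets.

The domain $\mathcal R$ has $B=\mathbb R$ and primitives for addition, multiplication and comparisons, all false on non-numbers. Arithmetic conditions such as $Y=2X$ in our clauses abbreviate conjunctions of primitive atoms. They never involve $==$.

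A *qualification domain* $\mathcal D=\langle D,\trianglelefteq,\mathbf b,\mathbf t,\circ\rangle$ is a bounded lattice with an associative, commutative and monotonic operation $\circ$. This operation has unit $\mathbf t$, distributes over $\sqcap$, and yields $\mathbf b$ exactly when one of its arguments is $\mathbf b$. In particular, $d\circ e\trianglelefteq d\sqcap e$.

We call $\mathcal D$ *complete* or *linear* if its lattice is. We call it *distributive* if its lattice is distributive and $\circ$ distributes over $\sqcup$. Linear domains are distributive. The basic examples are the Booleans $\mathcal B$, the certainty degrees $\mathcal U=\langle[0,1],\le,0,1,\times\rangle$ and the weights $\mathcal W=\langle[0,\infty],\ge,\infty,0,+\rangle$. The strict product $\mathcal D_1\otimes\mathcal D_2$ consists of the pairs of non-bottom elements, with componentwise operations, and a bottom element. It preserves distributivity and completeness.

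### 2.2 Proximity Relations

A *proximity relation* $\mathcal S$ is a symmetric $D$-valued function on pairs of symbols with $\mathcal S(x,x)=\mathbf t$. Symbols are *close* if their proximity is not $\mathbf b$. Distinct symbols can be close only if they are two basic values, two constructors of equal arity, or two defined predicates of equal arity. Viewing variables and basic values as nullary symbols, one puts
$$\mathcal S(x(t_1,\dots,t_n),y(s_1,\dots,s_n))=\mathcal S(x,y)\sqcap\mathcal S(t_1,s_1)\sqcap\dots\sqcap\mathcal S(t_n,s_n),$$
with value $\mathbf b$ when the arities differ.

We fix an admissible triple $\langle\mathcal S,\mathcal D,\mathcal C\rangle$ in the sense of RR. Admissibility also asks that $\mathcal D$ be expressible in $\mathcal C$, which our proofs do not use. Let
$$\Delta=\{\mathcal S(x,y)\mid x,y\in B\cup DC\}\setminus\{\mathbf b\}.$$
We call $\mathcal S$ *strict* if distinct basic values never have proximity $\mathbf t$. A symbol is *isolated* if it is close only to itself.

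**Standing assumption.** There are infinitely many isolated constructors and isolated defined predicates of each arity.

This can always be arranged by enlarging the signature. It is used only to construct counterexample programs and in Corollary 3.3. We fix isolated constructors $\mathsf z,\mathsf s$ and write $\underline n$ for $\mathsf s^n(\mathsf z)$. A ground term built from isolated constructors is close only to itself.

For $d\ne\mathbf b$, RR write $t\approx_{d,\Pi}s$ if there are terms $\hat t,\hat s$ with $\Pi\models_{\mathcal C}t==\hat t$, $\Pi\models_{\mathcal C}s==\hat s$ and $d\trianglelefteq\mathcal S(\hat t,\hat s)$.

**Lemma 2.1 (Degree of an equation).** Let $\Pi$ be satisfiable. The set $\{\mathbf b\}\cup\{d\mid t\approx_{d,\Pi}s\}$ has a greatest element $E(t,s,\Pi)$. Moreover:

1. If $E(t,s,\Pi)\ne\mathbf b$, then it equals $\mathcal S(t\eta,s\eta)$ for every $\eta\in\mathrm{Sol}(\Pi)$, and so is a finite meet of elements of $\Delta$.
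2. If $t,s$ are ground, then $E(t,s,\Pi)=\mathcal S(t,s)$.
3. If $\Pi'$ is satisfiable and $\Pi'\models_{\mathcal C}\Pi\sigma$, then $E(t,s,\Pi)\trianglelefteq E(t\sigma,s\sigma,\Pi')$.

*Proof.* Witnesses $\hat t,\hat s$ with $\mathcal S(\hat t,\hat s)\ne\mathbf b$ have the same shape, with the same variables at the same positions. Substitution therefore preserves their proximity. Thus $\mathcal S(\hat t,\hat s)=\mathcal S(\hat t\eta,\hat s\eta)=\mathcal S(t\eta,s\eta)$ for $\eta\in\mathrm{Sol}(\Pi)$, whichever witnesses are chosen. This gives the existence of $E$ and item 1. Item 2 follows because $t,s$ are themselves witnesses. For item 3 use the witnesses $\hat t\sigma,\hat s\sigma$. ∎

### 2.3 Finiteness Conditions

**Definition 2.1 (Wqo sets and Noetherian sets).** An infinite sequence $x_0,x_1,\dots$ in a lattice is *bad* if $x_n\ntrianglelefteq x_m$ for all $m<n$. It is *join-bad* if $x_n\ntrianglelefteq x_0\sqcup\dots\sqcup x_{n-1}$ for all $n\ge1$. A set is *wqo* if it contains no bad sequence, and *Noetherian* if it contains no join-bad sequence.

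Thus wqo means well-quasi-ordered by $\trianglerighteq$. Finite sets are wqo, and wqo sets are Noetherian. By Ramsey's theorem, a set is wqo iff it has no infinite ascending chain and no infinite antichain. Every subset of a wqo set lies below finitely many of its own elements. We abbreviate "ascending chain condition" by ACC.

**Lemma 2.2 (Noetherian sets and joins).** A set $X$ is Noetherian iff its closure under $\sqcup$ satisfies ACC. In that case every nonempty $Y\subseteq X$ has a least upper bound, which is the join of finitely many elements of $Y$.

*Proof.* The partial joins of a join-bad sequence ascend strictly. Conversely, let $y_0\lhd y_1\lhd\cdots$ be finite joins of elements of $X$. Choose a joinand $x_n$ of $y_{n+1}$ with $x_n\ntrianglelefteq y_n$. Since $x_m\trianglelefteq y_n$ for $m<n$, the sequence $(x_n)$ is join-bad. For the last claim, take a maximal finite join of elements of $Y$. ∎

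The next theorem is a lattice counterpart of the topological Higman lemma of Goubault-Larrecq (2013, Theorem 9.7.33); see also Lopez (2023). Join-bad sequences come from that setting. The proof combines the minimal bad sequence argument of Nash-Williams (1963) with the usual prime filter construction for distributive lattices with operators.

**Theorem 2.1 (Basis theorem).** Let $L$ be a distributive lattice. Let $\Omega$ be a finite set of binary operations $*$ on $L$, each distributing over $\sqcup$ in both arguments and satisfying $x*y\trianglelefteq x\sqcap y$. If $G\subseteq L$ is Noetherian, then so is its closure $M$ under $\Omega$.

*Proof.* Count $\emptyset$ as an ideal and $L$ as a prime filter. By the prime ideal theorem, an element outside an ideal $J$ belongs to a prime filter disjoint from $J$.

*Step 1: separated sequences.* Call an infinite sequence of pairs $(x_n,F_n)$ *separated* if $x_n\in M$, $F_n$ is a prime filter containing $x_n$, and $x_m\notin F_n$ for all $m<n$. Every join-bad sequence in $M$ can be equipped with such filters, by the prime ideal theorem. Conversely, the elements of a separated sequence form a join-bad sequence, by primality. Subsequences of separated sequences are separated.

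*Step 2: splitting a filter.* Let $F$ be a prime filter with $u*v\in F$. We construct prime filters $F'\ni u$ and $F''\ni v$ such that $x*y\in F$ whenever $x\in F'$ and $y\in F''$.

The set $\{x\mid x*v\notin F\}$ is an ideal not containing $u$. Choose $F'\ni u$ disjoint from it. The set
$$J=\{y\mid x*y\notin F\text{ for some }x\in F'\}$$
is downward closed and does not contain $v$. If $x_1,x_2$ witness $y_1,y_2\in J$, then $x_1\sqcap x_2$ witnesses $y_1\sqcup y_2\in J$, because $F$ is prime. So $J$ is an ideal, and we choose $F''\ni v$ disjoint from it. Since $x*y\trianglelefteq x\sqcap y$, both $F'$ and $F''$ are contained in $F$.

*Step 3: minimality.* Let $|x|$ be the least size of an expression over $G$ and $\Omega$ with value $x$. Suppose a separated sequence exists. Choose one recursively, taking $|x_n|$ least among the pairs that continue the chosen prefix in some separated sequence.

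Only finitely many $x_n$ lie in $G$, because $G$ is Noetherian. Hence, for one operation $*$ and all $n$ in an infinite set $N$, we have $x_n=u_n*v_n$ with $u_n,v_n\in M$ and $|u_n|,|v_n|<|x_n|$. Split $F_n$ into $F'_n\ni u_n$ and $F''_n\ni v_n$.

For $m<n$ in $N$ we have $u_m*v_m\notin F_n$, so $u_m\notin F'_n$ or $v_m\notin F''_n$. By Ramsey's theorem one alternative, say the first, holds for all pairs from an infinite subset $n_0<n_1<\cdots$. Consider
$$(x_0,F_0),\ \dots,\ (x_{n_0-1},F_{n_0-1}),\ (u_{n_0},F'_{n_0}),\ (u_{n_1},F'_{n_1}),\ \dots$$
For $i<n_0$ we have $x_i\notin F_{n_k}\supseteq F'_{n_k}$, so this sequence is separated. This contradicts the minimality of $|x_{n_0}|$. ∎

**Corollary 2.1 (Generated qualification values).** Let $G\subseteq D\setminus\{\mathbf b\}$.

1. If $G$ is wqo, so is its closure under $\sqcap$ and $\circ$.
2. If $\mathcal D$ is distributive and $G$ is Noetherian, its closure under $\sqcap$, $\sqcup$ and $\circ$ satisfies ACC.
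3. If $\mathcal D$ is a strict product of finitely many linear domains, $G$ is Noetherian iff it is wqo.

*Proof.* Item 1 is an instance of Higman's (1952) theorem on ordered algebras. It also follows from Theorem 2.1, applied to the lattice of down-sets of $D$ with the operations $X\cap Y$ and ${\downarrow}\{x\circ y\mid x\in X,y\in Y\}$. Indeed, $x\mapsto{\downarrow}x$ preserves $\sqcap$ and $\circ$, and $(x_n)$ is bad iff $({\downarrow}x_n)$ is join-bad.

For item 2, take $L=D$ and $\Omega=\{\sqcap,\circ\}$. The finite joins of elements of $M$ satisfy ACC by Lemma 2.2. They are closed under $\sqcap$ and $\circ$ by distributivity.

For item 3, take a bad sequence and colour each pair $m<n$ by a coordinate in which $x_n$ is strictly above $x_m$. An infinite homogeneous subsequence ascends strictly in one coordinate, so it is join-bad. ∎

## 3 Optimal Qualifications in SQCLP

### 3.1 Programs, Interpretations and Models

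We first restate the definitions of RR using Lemma 2.1. A *program* $\mathcal P$ is a set of clauses
$$p(t_1,\dots,t_n)\xleftarrow{\alpha}B_1\sharp w_1,\dots,B_m\sharp w_m,$$
with $p$ defined, attenuation factor $\alpha\ne\mathbf b$, and thresholds $w_j\in(D\setminus\{\mathbf b\})\cup\{?\}$. A value $e$ *meets* $w$ if $w={?}$ or $w\trianglelefteq e$. We omit factors $\mathbf t$ and thresholds $?$.

From now on all constraint sets are satisfiable. An *observation* (an observable qc-atom in RR) is an expression $A\sharp d\Leftarrow\Pi$ with $d\ne\mathbf b$. An *interpretation* $\mathcal I$ is a set of observations about defined atoms such that the sets
$$\mathcal I[A,\Pi]=\{\mathbf b\}\cup\{d\mid(A\sharp d\Leftarrow\Pi)\in\mathcal I\}$$
are downward closed, and $\mathcal I[A,\Pi]\subseteq\mathcal I[A\sigma,\Pi']$ whenever $\Pi'\models_{\mathcal C}\Pi\sigma$.

For an equation, put $\mathcal I[t==s,\Pi]={\downarrow}E(t,s,\Pi)$. For a primitive atom $\kappa$, let $\mathcal I[\kappa,\Pi]$ be $D$ if $\Pi\models_{\mathcal C}\kappa$, and $\{\mathbf b\}$ otherwise. These sets also grow under instantiation. An observation is *valid* in $\mathcal I$ if $d\in\mathcal I[A,\Pi]$.

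Let $A=p'(t'_1,\dots,t'_n)$. Take a clause as above, a substitution $\theta$, and values $e_j\in\mathcal I[B_j\theta,\Pi]$ that meet $w_j$. We call
$$\mathcal S(p',p)\ \sqcap\ \mathop{\sqcap}_{i=1}^nE(t'_i,t_i\theta,\Pi)\ \sqcap\ \Big(\alpha\circ\mathop{\sqcap}_{j=1}^me_j\Big)\tag{1}$$
a *candidate* for $(A,\Pi)$ over $\mathcal I$. Then $T_{\mathcal P}(\mathcal I)[A,\Pi]$ is the down-set generated by $\mathbf b$ and these candidates. The interpretation $\mathcal I$ is a *model* if $T_{\mathcal P}(\mathcal I)\subseteq\mathcal I$.

The axioms of SQCHL are the valid equational and primitive observations. Its rule **SQDA** infers $A\sharp d\Leftarrow\Pi$, for any $d\ne\mathbf b$ below (1), from the equations between the arguments and the premises $B_j\theta\sharp e_j\Leftarrow\Pi$, where $e_j$ meets $w_j$.

We use the following results of RR (Proposition 3.1 and Theorems 3.1 and 3.2 there). The operator $T_{\mathcal P}$ maps interpretations monotonically to interpretations. Writing $T^k=T_{\mathcal P}^k(\emptyset)$, the least model is $\mathcal M_{\mathcal P}=\bigcup_kT^k$. It consists of the defined observations derivable in SQCHL.

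**Definition 3.1 (Optimal models and Herbrand models).**

1. An interpretation is *optimal* if every $\mathcal I[A,\Pi]$ has a greatest element, written $\mathcal I(A,\Pi)$. We write $\mathcal P\models^{\rm opt}\varphi$ if $\varphi$ is valid in all optimal models of $\mathcal P$.
2. A *Herbrand interpretation* is a map $H$ from ground defined atoms to $D$. It gives a ground equation $t==s$ the value $\mathcal S(t,s)$, and a ground primitive atom the value $\mathbf t$ or $\mathbf b$ according to its truth. It is a *Herbrand model* if (1) lies below $H(A)$ whenever $A$ and $\theta$ are ground, $\Pi=\emptyset$, and the values $e_j=H(B_j\theta)$ meet their thresholds.

Herbrand models are the usual models of many-valued LP. Optimal models are their counterpart for open, constrained atoms. Note also that for ground $A$, every candidate for $(A,\emptyset)$ lies below one obtained from a ground $\theta$: compose $\theta$ with any valuation.

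**Example 3.1 (SQCHL is incomplete for optimal models).** Over $\mathcal U\otimes\mathcal W$, with $p,q$ isolated, consider
$$p\xleftarrow{(0.9,5)}\qquad\qquad p\xleftarrow{(0.6,1)}\qquad\qquad q\leftarrow p\sharp(0.8,2).$$
Neither qualification of $p$ meets the threshold, so $\mathcal M_{\mathcal P}$ contains no observation about $q$. Every optimal model gives $p$, and hence $q$, at least the value $(0.9,1)$. Taking least upper bounds in $\mathcal M_{\mathcal P}$ therefore does not produce a model.

**Definition 3.2 ($K$-programs).** Fix $K\subseteq D\setminus\{\mathbf b\}$ with $\mathbf t\in K$. A *$K$-program* has all its attenuation factors in $K$, and satisfies $\mathcal S(p',p)\in K\cup\{\mathbf b\}$ for every head predicate $p$ and every $p'$. Its thresholds are arbitrary. We write $L_K$ for the least set containing $K\cup\Delta$ and closed under $\sqcap$, $\sqcup$ and the maps $x\mapsto\alpha\circ x$ with $\alpha\in K$.

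Every program is a $K$-program for some $K$. If $\mathcal S$ takes finitely many values, every finite program is a $K$-program with $K\cup\Delta$ finite.

### 3.2 Fixpoint Semantics

Our first theorem sharpens the fixpoint characterization of RR without changing their semantics.

**Theorem 3.1 (Finite bases of least models).** In every qualification domain, the following are equivalent.

- (a) $K\cup\Delta$ is wqo.
- (b) For every $K$-program and all $A,\Pi$, the set $\mathcal M_{\mathcal P}[A,\Pi]$ is the down-set of a finite set.
- (c) For every $K$-program and all $A,\Pi$, there is $k$ with $\mathcal M_{\mathcal P}[A,\Pi]=T^k[A,\Pi]$.

*Proof.* (a)⇒(b). The closure $L^0$ of $K\cup\Delta$ under $\sqcap$ and $\circ$ is wqo by Corollary 2.1. We claim:
$$\text{every }d\in T^k[A,\Pi]\setminus\{\mathbf b\}\text{ lies below an element of }T^k[A,\Pi]\cap L^0.\tag{2}$$
For equations this is Lemma 2.1, and for primitive atoms take $\mathbf t$. For defined atoms use induction on $k$. In a candidate above $d$, raise each $e_j$ to an element of $L^0$ by the induction hypothesis. The thresholds are still met, and the new candidate belongs to $L^0$.

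By (2), $\mathcal M_{\mathcal P}[A,\Pi]$ is generated by $\mathbf b$ and a subset of $L^0$. That subset lies below finitely many of its elements.

(b)⇒(c). Choose $k$ such that $T^k[A,\Pi]$ contains the finitely many generators.

(c)⇒(a). Suppose $(g_n)$ is a bad sequence in $K\cup\Delta$. Every element of $\Delta$ is the proximity of two ground terms, obtained by filling argument places with $\mathsf z$. If $g_n\in K$, take the clause $\ell(\underline n)\xleftarrow{g_n}$. Otherwise take $\ell(\underline n)\leftarrow u==v$ with $u,v$ ground and $\mathcal S(u,v)=g_n$. Add
$$\mathit{from}(N)\leftarrow\ell(N)\qquad\qquad\mathit{from}(N)\leftarrow\mathit{from}(\mathsf s(N)),\tag{3}$$
where both predicates are isolated.

A non-bottom candidate for $(\mathit{from}(\underline m),\emptyset)$ must have $N\theta=\underline m$, by Lemma 2.1. Induction on $k$ then gives
$$T^k[\mathit{from}(\underline m),\emptyset]\subseteq\{\mathbf b\}\cup\bigcup_{m\le n<m+k}{\downarrow}g_n.$$
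So, for every $k$, the value $g_k$ belongs to $\mathcal M_{\mathcal P}[\mathit{from}(\underline0),\emptyset]$ but not to $T^k[\mathit{from}(\underline0),\emptyset]$. ∎

For optimal interpretations, the natural operator is
$$U_{\mathcal P}(\mathcal I)(A,\Pi)=\bigsqcup T_{\mathcal P}(\mathcal I)[A,\Pi].$$
Whenever these bounds exist, they define an optimal interpretation. Put $U^0=\emptyset$ and $U^{\xi+1}=U_{\mathcal P}(U^\xi)$, and take pointwise least upper bounds at limit ordinals. By monotonicity the iterates increase as long as they exist.

If $\mathcal D$ is complete, all iterates exist and they reach the least optimal model. The first ordinal at which they do so is the *closure ordinal* of $\mathcal P$.

**Definition 3.3 (Finite convergence).** A program *converges finitely* if $U^k$ exists for all $k\in\mathbb N$ and every sequence $(U^k(A,\Pi))_k$ is eventually constant. We then write $\mathcal O_{\mathcal P}=\bigcup_kU^k$.

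In this case $\mathcal O_{\mathcal P}$ is an optimal model. Indeed, a candidate over $\mathcal O_{\mathcal P}$ uses finitely many values $e_j$. It is therefore a candidate over some $U^k$, and lies below $U^{k+1}(A,\Pi)$.

### 3.3 An Equivalent Proof-theoretic Semantics

Let $\mathrm{SQCHL}^{\sqcup}$ be SQCHL extended with the following rule for defined atoms. It plays the role of the reductants of Kifer and Subrahmanian (1992).
$$\textbf{SQJ}\qquad\frac{A\sharp d_1\Leftarrow\Pi\qquad A\sharp d_2\Leftarrow\Pi}{A\sharp d\Leftarrow\Pi}\qquad\text{if }\mathbf b\ne d\trianglelefteq d_1\sqcup d_2.$$
Derivability is written $\mathcal P\vdash^{\sqcup}\varphi$. A derivation with $\Pi=\emptyset$ and a ground conclusion can be made ground by applying one valuation to all its nodes.

**Lemma 3.1 (Soundness).**

1. Every derivable observation is valid in every optimal model.
2. Let $H$ be a Herbrand model and $\eta\in\mathrm{Sol}(\Pi)$. If $A\sharp d\Leftarrow\Pi$ is derivable or belongs to an iterate $U^\xi$, then $d\trianglelefteq H(A\eta)$.
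3. If $\mathcal I$ is an optimal model, the map $A\mapsto\mathcal I(A,\emptyset)$ on ground atoms is a Herbrand model.

*Proof.* Suppose that the sets $\mathcal I[A,\Pi]$ of a model are closed under all least upper bounds existing in $D$. Induction on derivations and on $\xi$ shows that $\mathcal I$ validates all derivable observations and contains all existing iterates. Optimal models have this closure property, which gives item 1.

For item 2, equational and primitive atoms are covered by Lemma 2.1 and the definitions. For defined atoms put
$$\widehat H[A,\Pi]=\{d\mid d\trianglelefteq H(A\eta)\text{ for all }\eta\in\mathrm{Sol}(\Pi)\}.$$
This is an interpretation with the same closure property. Take a candidate over $\widehat H$ obtained from $\theta$, and let $\eta\in\mathrm{Sol}(\Pi)$. Replacing $A,\theta,\Pi,e_j$ in (1) by $A\eta,\theta\eta,\emptyset,H(B_j\theta\eta)$ can only increase its value, and the thresholds are still met. So the candidate lies below $H(A\eta)$, and $\widehat H$ is a model.

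Item 3 holds because the expressions tested in Definition 3.1(2) are candidates over $\mathcal I$. ∎

The converse half of the main theorem needs programs whose values we can control for an arbitrary $\mathcal S$. Let $\mathcal Q$ be a program whose defined predicates are all isolated. Say that $\mathcal Q$ *determines* a predicate $q$ as a function $f$ on ground tuples if:

- $q(\bar u)\sharp f(\bar u)\Leftarrow\emptyset$ is derivable whenever $f(\bar u)\ne\mathbf b$; and
- some Herbrand model of $\mathcal Q$ gives every $q(\bar u)$ the value $f(\bar u)$.

By Lemma 3.1, $f$ then bounds all derivable values and all iterates at these atoms. This persists when we add clauses whose head predicates are isolated and absent from $\mathcal Q$: extend the model by giving those predicates the value $\mathbf t$. Programs that we combine always have disjoint sets of predicates, so their models combine too.

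A *table* for a relation is a program that determines a predicate as $\mathbf t$ on the relation and $\mathbf b$ on all other ground tuples.

**Lemma 3.2 (Tables).** Let $R$ be a relation on the ground terms over a finite set $\Phi\supseteq\{\mathsf z,\mathsf s\}$ of isolated constructors. Then $R$ has a table with all attenuation factors $\mathbf t$. The table can be chosen

1. finite and without basic values or primitives, if $R$ is recursive;
2. finite for arbitrary $R$, if $\mathcal C=\mathcal R$ and $\mathcal S$ is strict.

*Proof.* In general, list $R$ by facts.

For item 1 we use the theorem of Andréka and Németi (1978): every recursively enumerable relation on the terms over $\Phi$ is the extension of a predicate in the least classical Herbrand model of a finite definite program over $\Phi$. Let $q_0$ and $M_0$ be this predicate and model for $R$, and choose all predicates isolated.

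Let $h$ replace by $\mathsf z$ every maximal subterm whose root is outside $\Phi$. Close ground terms have the same image under $h$, and $h$ commutes with the constructors in $\Phi$. Hence we obtain a Herbrand model by giving $p(\bar u)$ the value $\mathbf t$ if $p(h\bar u)\in M_0$, and $\mathbf b$ otherwise. All atoms of $M_0$ are derivable with value $\mathbf t$. Now add, for each $f\in\Phi$,
$$\mathit{in}(f(X_1,\dots,X_k))\leftarrow\mathit{in}(X_1),\dots,\mathit{in}(X_k).$$
These clauses form a table for the set of terms over $\Phi$. Adding $q(\bar X)\leftarrow\mathit{in}(X_1),\dots,\mathit{in}(X_n),q_0(\bar X)$ gives a table for $R$.

For item 2 we store $R$ in a real constant, as is customary for the machines of Blum et al. (1989). Number the tuples over $\Phi$ injectively and computably by even numbers $\nu(\bar u)$. Let $\mathit{code}$ be given by a finite table for the graph of $\nu$, and put $r=\sum_{\bar u\in R}2^{-\nu(\bar u)-1}$. Add
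$$\begin{aligned}
\mathit{rest}(\mathsf z,r)&\leftarrow\\
\mathit{rest}(\mathsf s(N),Y)&\leftarrow\mathit{rest}(N,X)\sharp\mathbf t,\ X<\tfrac12,\ Y=2X\\
\mathit{rest}(\mathsf s(N),Y)&\leftarrow\mathit{rest}(N,X)\sharp\mathbf t,\ X\ge\tfrac12,\ Y=2X-1\\
q(\bar X)&\leftarrow\mathit{code}(\bar X,N),\ \mathit{rest}(N,Y)\sharp\mathbf t,\ Y\ge\tfrac12.
\end{aligned}$$
Let $r_n$ be the fractional part of $2^nr$. Then $r_{\nu(\bar u)}\ge\frac12$ iff $\bar u\in R$, and $\mathit{rest}(\underline n,r_n)$ is derivable with value $\mathbf t$.

For the model, give $\mathit{rest}(\underline n,y)$ the value $\mathcal S(y,r_n)$, and give all other $\mathit{rest}$-atoms the value $\mathbf b$. By strictness the thresholds are met only at $(\underline n,r_n)$. All four clauses therefore hold when $q$ is $\mathbf t$ on $R$ and $\mathbf b$ elsewhere. ∎

**Lemma 3.3 (Realizing sequences).** For every sequence $(g_n)$ in $L_K$, some $K$-program determines a unary predicate $\ell$ as $g_n$ at $\underline n$ and $\mathbf b$ elsewhere. The program can be chosen finite if $K\cup\Delta$ is finite, $\mathcal C=\mathcal R$ and $\mathcal S$ is strict.

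*Proof.* Since $\mathbf t\in\Delta$ and $\alpha=\alpha\circ\mathbf t$, each $g_n$ is obtained from elements of $\Delta$ by $\sqcap$, $\sqcup$ and attenuations from $K$. List the elements used, without repetition, as $\delta_i\in\Delta$ and $\alpha_i\in K$. Choose ground terms with $\mathcal S(u_i,v_i)=\delta_i$. Using four new isolated constructors, take
$$\begin{aligned}
\mathit{val}(\mathsf{leaf}(\underline i))&\leftarrow u_i==v_i&\qquad\mathit{val}(\mathsf{or}(X,Y))&\leftarrow\mathit{val}(X)\\
\mathit{val}(\mathsf{att}(\underline i,X))&\xleftarrow{\alpha_i}\mathit{val}(X)&\mathit{val}(\mathsf{or}(X,Y))&\leftarrow\mathit{val}(Y)\\
\mathit{val}(\mathsf{and}(X,Y))&\leftarrow\mathit{val}(X),\mathit{val}(Y).
\end{aligned}$$
Define $\mathrm{ev}$ on ground terms by reading $\mathsf{leaf}(\underline i)$ as $\delta_i$, $\mathsf{att}(\underline i,\cdot)$ as attenuation by $\alpha_i$, $\mathsf{and}$ as $\sqcap$, and $\mathsf{or}$ as $\sqcup$. Terms of any other form get $\mathbf b$.

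Close terms have the same value, by structural induction. So $\mathit{val}(u)\mapsto\mathrm{ev}(u)$ is a Herbrand model. Its non-bottom values are derivable, again by structural induction, using **SQJ** for $\mathsf{or}$.

Choose terms $a_n$ over $\mathsf z,\mathsf s$ and the four new constructors with $\mathrm{ev}(a_n)=g_n$. Add a table $\mathit{tab}$ for $\{(\underline n,a_n)\mid n\in\mathbb N\}$ and the clause $\ell(N)\leftarrow\mathit{tab}(N,X),\mathit{val}(X)$. This determines $\ell$ as required. The finiteness claim follows from Lemma 3.2(2). ∎

We can now prove the main result.

**Theorem 3.2 (Characterization of least optimal models).** In every qualification domain, the following are equivalent.

- (a) $L_K$ satisfies ACC.
- (b) Every $K$-program converges finitely.
- (c) For every $K$-program, the defined observations derivable in $\mathrm{SQCHL}^{\sqcup}$ form its least optimal model.
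- (d) Every $K$-program has a least Herbrand model $H$, and for ground defined $A$ and $d\ne\mathbf b$ one has $\mathcal P\vdash^{\sqcup}A\sharp d\Leftarrow\emptyset$ iff $d\trianglelefteq H(A)$.

When they hold, the least optimal model is $\mathcal O_{\mathcal P}$, and $H(A)=\mathcal O_{\mathcal P}(A,\emptyset)$. If $\mathcal D$ is distributive, they are also equivalent to:

- (e) $K\cup\Delta$ is Noetherian.

If $K\cup\Delta$ is finite, $\mathcal C=\mathcal R$ and $\mathcal S$ is strict, the equivalence remains true with (b), (c) and (d) restricted to finite programs.

*Proof.* Assume (a). We show by induction that $U^k$ exists, that its values lie in $L_K\cup\{\mathbf b\}$, and that all its observations are derivable. This is trivial for $k=0$.

Every candidate over $U^k$ lies below one with $e_j=U^k(B_j\theta,\Pi)$ for all $j$. Candidates of this form belong to $L_K\cup\{\mathbf b\}$, by Lemma 2.1 and Definition 3.2. By Lemma 2.2 their least upper bound exists, and it is $\mathbf b$ or the join of finitely many non-bottom ones. Each of these is derivable by **SQDA**, and **SQJ** derives every non-bottom value below their join. This completes the induction.

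The sequence $(U^k(A,\Pi))_k$ ascends in $L_K\cup\{\mathbf b\}$, so it is eventually constant. This proves (b). Thus $\mathcal O_{\mathcal P}$ is an optimal model consisting of derivable observations, and Lemma 3.1(1) gives (c). By Lemma 3.1(3) its ground part is a Herbrand model, which is least by Lemma 3.1(2). This proves (d).

Now suppose $g_0\lhd g_1\lhd\cdots$ in $L_K$. Let $\mathcal P$ consist of the program of Lemma 3.3 and the clauses (3). It is finite under the hypotheses of the last assertion. Every observation $\mathit{from}(\underline0)\sharp g_n\Leftarrow\emptyset$ is derivable.

Conversely, induction on derivations shows that every derivable value of $(\mathit{from}(\underline m),\emptyset)$ lies below some $g_n$. For **SQDA** the defined premise concerns $\ell(\underline m)$ or $\mathit{from}(\underline{m+1})$. For **SQJ** we use that the $g_n$ form a chain. So $\mathit{from}(\underline0)$ has no greatest derivable value, and (c) and (d) fail.

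Induction on $k$ gives $U^k(\mathit{from}(\underline m),\emptyset)\trianglelefteq g_{m+k}$ whenever $U^k$ exists. If $\mathcal P$ converged finitely, the optimal model $\mathcal O_{\mathcal P}$ would give $\mathit{from}(\underline0)$ a value below some $g_k$. Since $g_{k+1}$ is derivable, this contradicts Lemma 3.1(1). So (b) fails.

Finally, (a) implies (e) by Lemma 2.2. For distributive $\mathcal D$, (e) implies (a) by Corollary 2.1(2). ∎

**Corollary 3.1 (Soundness and completeness).**

1. If $L_K$ satisfies ACC, then for every $K$-program and every observation $\varphi$,
$$\mathcal P\vdash^{\sqcup}\varphi\iff\mathcal P\models^{\rm opt}\varphi\iff\varphi\text{ is valid in }\mathcal O_{\mathcal P}.$$
2. If $\mathcal D$ is complete and $L_K$ fails ACC, the first equivalence fails for some $K$-program.
3. If $\mathcal D$ is linear and $K\cup\Delta$ satisfies ACC, then $\mathcal O_{\mathcal P}=\mathcal M_{\mathcal P}$ for every $K$-program.

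*Proof.* Item 1 follows from (c), since the validity of equational and primitive observations does not depend on the interpretation. For item 2, take the program in the preceding proof and the observation $\mathit{from}(\underline0)\sharp\bigsqcup_ng_n\Leftarrow\emptyset$. For item 3, condition (e) holds, and **SQJ** is redundant because $d_1\sqcup d_2\in\{d_1,d_2\}$. ∎

The next two examples show that the conditions of Theorems 3.1 and 3.2 are independent.

**Example 3.2 (Noetherian but not wqo).** Let $D=\mathbb N$, with $x\trianglelefteq y$ iff $y$ divides $x$, and with multiplication as $\circ$. Then $\mathbf b=0$, $\mathbf t=1$, and $\sqcap,\sqcup$ are lcm and gcd. This domain is distributive, is expressible by integer arithmetic, and satisfies ACC. So every program converges finitely. Yet the conditions of Theorem 3.1 fail when $K$ contains all primes.

**Example 3.3 (Distributivity is needed for (e)).** Consider the tuples $(x,y,i,j)\in[0,\infty]^2\times\{0,1\}^2$ such that $i=1$ implies $y\ge x+1$, and $j=1$ implies $x\ge y+1$. They are closed under componentwise infima and include $(\infty,\infty,1,1)$, so they form a complete lattice. Add a new bottom and take $\circ=\sqcap$. The result is a qualification domain, expressible in $\mathcal R$ after rescaling $[0,\infty]$ to $[0,1]$.

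Let $\mathcal S$ be the identity, put $a=(\infty,\infty,0,0)$, and consider
$$p\xleftarrow{(0,1,1,0)}\qquad\quad q\xleftarrow{(1,0,0,1)}\qquad\quad p\xleftarrow{a}q\qquad\quad q\xleftarrow{a}p.$$
For $k\ge1$, induction gives $U^k(p,\emptyset)=(k-1,k,1,0)$ and $U^k(q,\emptyset)=(k,k-1,0,1)$. So $K\cup\Delta$ can be taken finite, but the program does not converge finitely.

### 3.4 Transfinite Convergence

A threshold placed at the limit of an ascending chain is met only after infinitely many contributions have been collected. This is the discontinuity observed by Kifer and Subrahmanian (1992). We use it to express a universal quantifier, and then well-foundedness. Blair (1982) obtained large closure ordinals for the downward iteration of classical programs; here they arise in the upward iteration.

The *well-founded part* of a relation $\prec$ on $\mathbb N$ is the least set $W$ containing every $m$ whose predecessors all lie in $W$. For $m\in W$ put $\mathrm{rk}(m)=\sup\{\mathrm{rk}(n)+1\mid n\prec m\}$.

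**Lemma 3.4 (Expressing well-foundedness).** Let $\mathcal D$ be complete. Suppose $\mathcal Q$ determines $\ell$ as $g_n$ at $\underline n$ and $\mathbf b$ elsewhere, with $g_0\lhd g_1\lhd\cdots$. Put $c=\bigsqcup_ng_n$. Let $\mathcal P_\prec$ consist of $\mathcal Q$, a table $\mathit{non}$ for $\{(\underline m,\underline n)\mid n\not\prec m\}$, and the following clauses with new isolated head predicates:
$$\begin{aligned}
\mathit{all}(M,\mathsf z)&\leftarrow\\
\mathit{all}(M,\mathsf s(N))&\leftarrow\mathit{all}(M,N),\ \mathit{non}(M,N)\\
\mathit{all}(M,\mathsf s(N))&\leftarrow\mathit{all}(M,N),\ \mathit{wf}(N)\\
\mathit{lim}(M)&\leftarrow\mathit{all}(M,N),\ \ell(N)\\
\mathit{wf}(M)&\leftarrow\mathit{lim}(M)\sharp c.
\end{aligned}$$
Then $\mathcal P_\prec\models^{\rm opt}\mathit{wf}(\underline m)\sharp c\Leftarrow\emptyset$ iff $m\in W$. The closure ordinal of $\mathcal P_\prec$ exceeds $\mathrm{rk}(m)$ for every $m\in W$.

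*Proof.* We omit the constraint set $\emptyset$. Let $\mathcal I$ be an optimal model. We prove $c\trianglelefteq\mathcal I(\mathit{wf}(\underline m))$ for $m\in W$ by induction on the rank. For each $n$, either $\mathit{non}(\underline m,\underline n)$ has value $\mathbf t$ or $\mathit{wf}(\underline n)$ has value at least $c$. Hence every $\mathit{all}(\underline m,\underline n)$ has value at least $c$. The value of $\mathit{lim}(\underline m)$ then bounds every $c\sqcap g_n=g_n$, so it bounds $c$. The last clause gives the claim.

Next we prove, by induction on $\xi$:
$$\text{if }U^\xi(\mathit{wf}(\underline m))\ne\mathbf b,\text{ then }m\in W\text{ and }\mathrm{rk}(m)<\xi.\tag{4}$$
The zero and limit cases are immediate. Suppose $U^{\xi+1}(\mathit{wf}(\underline m))\ne\mathbf b$. Then $c\trianglelefteq U^\xi(\mathit{lim}(\underline m))$.

Because $U^\xi\subseteq U^{\xi+1}$, the value of a ground atom in $U^\xi$ lies below the join of its candidates over $U^\xi$ with ground $\theta$. Applied to $\mathit{lim}(\underline m)$, this gives
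$$c\trianglelefteq\bigsqcup\{g_n\mid U^\xi(\mathit{all}(\underline m,\underline n))\ne\mathbf b\}.$$
So infinitely many $n$ occur on the right.

The same observation applies to $\mathit{all}(\underline m,\underline{n+1})$. If its value in $U^\xi$ is not $\mathbf b$, then neither is that of $\mathit{all}(\underline m,\underline n)$, and either $n\not\prec m$ or $U^\xi(\mathit{wf}(\underline n))\ne\mathbf b$. Therefore $U^\xi(\mathit{wf}(\underline n))\ne\mathbf b$ for every $n\prec m$. By the induction hypothesis, $m\in W$ and $\mathrm{rk}(m)\le\xi$. This proves (4).

Applying (4) at the closure ordinal gives the remaining assertions. ∎

**Theorem 3.3 (Gap for closure ordinals).** Let $\mathcal D$ be complete. If $L_K$ satisfies ACC, every $K$-program has closure ordinal at most $\omega$. Otherwise, every countable ordinal is exceeded by the closure ordinal of some $K$-program. These programs can be chosen finite if $K\cup\Delta$ is finite, $\mathcal C=\mathcal R$ and $\mathcal S$ is strict.

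*Proof.* The first claim follows from Theorem 3.2. For the others, obtain $\mathcal Q$ from Lemma 3.3 and the table from Lemma 3.2. Apply Lemma 3.4 to a well-ordering of $\mathbb N$ of sufficiently large order type. ∎

We now turn to numerical proximities, where $\Delta$ may be infinite. Call a program *rational* if it is finite and all its numbers, factors and thresholds are rational. Its *ground consequence problem* asks whether $\mathcal P\models^{\rm opt}A\sharp d\Leftarrow\emptyset$, given a rational $d\ne\mathbf b$ and a ground defined atom $A$ whose numbers are rational. For complete $\mathcal D$, Lemma 3.1 shows that this is the same as asking whether $d\trianglelefteq H(A)$ in all Herbrand models.

**Theorem 3.4 (Dichotomy for finite programs over the reals).** Let $\mathcal C=\mathcal R$ and $\mathcal D\in\{\mathcal U,\mathcal W\}$. Assume that:

- only finitely many pairs of distinct constructors or predicates are close, and their degrees are rational;
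- $\mathcal S$ is strict; and
- $\Gamma=\{(x,y,z)\in\mathbb R^3\mid\mathcal S(x,y)=z\ne\mathbf b\}$ is semialgebraic over $\mathbb Q$.

Then the following hold.

1. If $\mathcal S$ takes finitely many values, every finite program converges finitely to $\mathcal M_{\mathcal P}$. The ground consequence problem of every rational program is recursively enumerable.
2. Otherwise, no countable ordinal bounds the closure ordinals of finite programs. Some rational program has closure ordinal at least $\omega_1^{\rm CK}$ and a $\Pi^1_1$-hard ground consequence problem. Hence no recursively enumerable calculus is sound and complete for it.

*Proof.* In case 1, Corollary 3.1 gives convergence to $\mathcal M_{\mathcal P}$ and reduces consequence to the existence of a ground SQCHL derivation. Replace the numbers and qualification values in such a derivation by unknowns. The resulting finite patterns can be enumerated effectively. That a pattern has an instance which correctly derives the given observation is a first-order sentence about the ordered field $\mathbb R$, with rational coefficients. Such sentences are decidable (Tarski 1951).

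In case 2, the projection of $\Gamma$ on its third coordinate is infinite and semialgebraic, so it contains an interval. Choose rationals $c$ and $\varepsilon$ such that $c$ and all $g_n=c+\varepsilon2^{-n}$ lie in that interval, with $\varepsilon<0$ for $\mathcal U$ and $\varepsilon>0$ for $\mathcal W$. Then $g_0\lhd g_1\lhd\cdots$ has least upper bound $c$.

Write $\Gamma$ as a finite disjunction of conjunctions $\Gamma_j(X,Y,Z)$ of polynomial conditions with rational coefficients, each mentioning all three variables. Take the following clauses, with one copy of the last for each $j$:
$$\begin{aligned}
\mathit{half}(\mathsf z,\varepsilon)&\leftarrow\\
\mathit{half}(\mathsf s(N),Y)&\leftarrow\mathit{half}(N,X)\sharp\mathbf t,\ X=2Y\\
\ell(N)&\leftarrow\mathit{half}(N,V)\sharp\mathbf t,\ Z=c+V,\ \Gamma_j(X,Y,Z),\ X==Y.
\end{aligned}$$
Each $\ell(\underline n)$ is derivable with value $g_n$. Give $\mathit{half}(\underline n,y)$ the value $\mathcal S(y,\varepsilon2^{-n})$, give $\ell(\underline n)$ the value $g_n$, and give all other defined atoms $\mathbf b$. By strictness the thresholds are met only at $(\underline n,\varepsilon2^{-n})$. In the last clause the primitive atoms then force the equation to have degree $g_n$. So this is a Herbrand model, and the program determines $\ell$ as Lemma 3.4 requires.

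Lemmas 3.2(2) and 3.4 now give finite programs with closure ordinals above any countable bound.

Finally, there is a recursive relation whose well-founded part is $\Pi^1_1$-complete and whose ranks are cofinal in $\omega_1^{\rm CK}$. One may take the child relation on the disjoint union of all primitive recursive trees (see Rogers 1967, Chapter 16). For this relation, Lemma 3.2(1) makes $\mathcal P_\prec$ rational, and Lemma 3.4 gives the remaining claims. ∎

**Example 3.4 (Distance as proximity).** The proximities $\mathcal S(x,y)=|x-y|$ over $\mathcal W$ and $\mathcal S(x,y)=1/(1+|x-y|)$ over $\mathcal U$, extended by the identity on other symbols, both fall under case 2.

### 3.5 Goals and Solutions

A goal consists of annotated atoms $A_i\sharp W_i$, for $1\le i\le m$, with thresholds $\beta_i$. In RR, a *solution* is a triple $\langle\sigma,\mu,\Pi\rangle$, with $\Pi$ a finite set of atomic constraints, such that each $W_i\mu$ meets $\beta_i$ and each $A_i\sigma\sharp W_i\mu\Leftarrow\Pi$ is derivable in SQCHL.

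**Corollary 3.2 (Finitely many best solutions).** Let $K\cup\Delta$ be wqo. Every goal for a $K$-program has a finite set of solutions such that the tuple $(W_1\mu,\dots,W_m\mu)$ of any solution lies componentwise below the tuple of one of them.

*Proof.* By (2), any solution can be raised to one whose tuple lies in $(L^0)^m$, keeping $\sigma$ and $\Pi$. A finite power of a wqo set is wqo, by Ramsey's theorem. So these tuples lie below finitely many of them. ∎

Without primitives, completeness for ordinary Herbrand models extends to atoms with variables.

**Corollary 3.3 (Open atoms).** Let $L_K$ satisfy ACC, and let $\mathcal P$ be a finite $K$-program without primitive atoms. For every defined atom $A$ and $d\ne\mathbf b$, one has $\mathcal P\vdash^{\sqcup}A\sharp d\Leftarrow\emptyset$ iff $d\trianglelefteq H(A\eta)$ for all Herbrand models $H$ and all valuations $\eta$.

*Proof.* One direction is Lemma 3.1(2). For the other, let $\eta$ send the variables of $A$ to distinct isolated constants absent from $\mathcal P$ and $A$. By Theorem 3.2(d), $A\eta\sharp d\Leftarrow\emptyset$ has a derivation, which we may take to be ground. Replace these constants throughout by the corresponding variables. Clause instances remain clause instances. Proximities are unchanged, because a variable, like an isolated constant, is close only to itself. The result derives $A\sharp d\Leftarrow\emptyset$. ∎

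## 4 Conclusions

We have found the exact condition under which the least models of RR are reached at each atom in finitely many steps. We have also found the exact condition under which their fixpoint and logical characterizations extend, with a join rule, to lattice-valued models. The main particular cases are as follows.

1. **Finitely many degrees.** Suppose $\mathcal S$ takes finitely many values and the program has finitely many attenuation factors. Then the conclusions of Theorem 3.1 and Corollary 3.2 hold in every qualification domain. Those of Theorem 3.2 hold in every distributive domain, and Example 3.3 shows that they can fail in others.
2. **Quantitative LP.** For the identity proximity and $\mathcal D=\mathcal U$, we recover the attainment theorem of van Emden (1986). Corollary 3.1(3) extends it to all linear domains, with constraints, thresholds and proximities, provided that $K\cup\Delta$ satisfies ACC.
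3. **Products of $\mathcal B$, $\mathcal U$ and $\mathcal W$.** By Corollary 2.1(3), the conditions of Theorems 3.1 and 3.2 coincide. They say that no coordinate of $K\cup\Delta$ contains an infinite strictly improving sequence.

Unlike the termination conditions based on finite dependencies (Damásio et al. 2007), ours allow a ground atom to depend on infinitely many others. Abo Khamis et al. (2022) point out that ACC on the whole semiring is not necessary for the convergence of Datalog. The same is true here, since $\mathcal U$ and $\mathcal W$ both fail ACC. What is necessary and sufficient is ACC on the generated lattice $L_K$.

The results have limits. Finite convergence does not say how to recognize the final stage. For open atoms with constraints, completeness is proved for optimal models and not for validity in all Herbrand models. Two questions remain open: an exact condition for finite programs under arbitrary proximities and constraint domains, and the exact complexity in case 2 of Theorem 3.4.
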